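# A short convergence proof for accelerated Landweber iteration in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence and regularization theorems of Hein and Kazimierski for accelerated Landweber iteration. The assumptions are theirs: an $s$-convex space, the tangential cone condition with constant $L<1$, a bounded derivative and a sufficiently close starting point. For noisy data they also include a continuous derivative, a uniformly smooth data space and a null space condition. Strong convergence follows from one telescoping sum, in which a later iterate takes the place of the solution. The explicit step size and the truncated line search are treated together.

**Key words:** iterative regularization, Landweber iteration, Banach spaces, Bregman distance, tangential cone condition

**AMS subject classifications:** 47J06, 65J15, 65J20

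## 1 Introduction

Let $F:\mathcal D(F)\subseteq\mathcal X\to\mathcal Y$ act between real Banach spaces. We want to solve

$$F(x)=y \tag{1}$$

from data $y^\delta$ with $\|y^\delta-y\|\le\delta$. For $p>1$ and an $s$-convex space $\mathcal X$, Hein and Kazimierski [6] studied the iteration

$$x_{n+1}^*=x_n^*-\mu_n\psi_n^*,\qquad \psi_n^*=F'(x_n)^\star J_p\big(F(x_n)-y^\delta\big),\qquad x_n=J^*_{s^*}(x_n^*), \tag{2}$$

where $J_p$ and $J_{s^*}^*$ are duality mappings. The scheme goes back to [5, 10, 8]. In [6] the step size comes from either a truncated line search or an explicit formula, and the discrepancy principle stops the iteration.

Their main result [6, Theorems 5.1–5.3 and 5.4(ii)] makes three assertions, under the conditions (A1)–(A3) and (6) below.

- For exact data the iterates converge in norm to a solution.
- Under the null space condition (16), the limit is the solution closest to the starting point in Bregman distance.
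- If moreover $F'$ is continuous and $\mathcal Y$ is uniformly smooth, the stopped iterates tend to this solution as $\delta\to0$.

We prove all three. The smoothness of $\mathcal X$, assumed in [6, Theorems 5.2 and 5.3], is not needed for them (compare [6, Remark 5.1]).

The central point is norm convergence. The usual proof is due to Hanke, Neubauer and Scherzer [5] and is followed in [6] and, recently, in [4, Lemma 3.6 and Theorem 3.7]. It expands the distance between two iterates around a solution $x_*$ and uses that the errors have a limit. It then needs a separate estimate for the cross term $\langle x_k^*-x_j^*,x_j-x_*\rangle$, on each side of an index $j$ of minimal residual. Jin and Wang [7, Proposition 3.6 and Lemma 3.7] estimate such a cross term along a subsequence and then pass to the whole sequence. Kindermann [9, Section 4] controls it in Hilbert spaces by reflecting an iterate about $x_*$.

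Our proof has no cross term. The calculation which shows that the error decreases gives a two-sided estimate, valid for any comparison point $z$. The lower bound, with $z$ a solution, shows that $\sum\mu_n\|F(x_n)-y\|^p$ converges. The upper bound, with $z$ a later iterate of smaller residual, bounds the distance between iterates by a tail of this series. So the Cauchy property needs no further estimate. A single descent inequality then covers both step size rules, and their continuous dependence on the data need not be checked.

Several ingredients are known.

- Formula (8) is a form of the three-point identity [1], and the descent calculation is that of [6].
- Indices of record low residual are used in [10, 7].
- Comparison with another point of the same trajectory is familiar from self-contracted curves [3] and from last-iterate bounds in optimization [11].
- For noisy data we combine the monotonicity argument of [5] with a passage to cluster points of the iteration parameters, as in [13].

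Our contribution is the direct estimate (14) and the resulting proof. We have not met this estimate in the literature on Landweber iteration.

Section 2 lists the assumptions and the standard facts that we quote. Sections 3 and 4 describe the two algorithms and prove their descent property. Section 5 contains the convergence theorems.

## 2 Preliminaries

We fix $p>1$ and assume throughout, as in [6]:

**(A1)** $\mathcal X$ is $s$-convex for some $s\ge2$, that is, its modulus of convexity is at least a positive multiple of $\varepsilon^s$. The space $\mathcal Y$ is smooth.

**(A2)** Equation (1) has a solution $x_*$.

**(A3)** On a ball $\mathcal B=\mathcal B_\varrho(x_*)\subseteq\mathcal D(F)$ the operator $F$ is Fréchet differentiable, and there are $K>0$ and $0\le L<1$ such that $\|F'(x)\|\le K$ and

$$\|F(z)-F(x)-F'(x)(z-x)\|\le L\,\|F(z)-F(x)\|,\qquad x,z\in\mathcal B. \tag{3}$$

We put $S=\{z\in\mathcal B:F(z)=y\}$ and $s^*=s/(s-1)$.

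The duality mapping $J_q$ of a Banach space is the subdifferential of $\frac1q\|\cdot\|^q$. Thus $v^*\in J_q(v)$ means $\langle v^*,v\rangle=\|v\|^q$ and $\|v^*\|=\|v\|^{q-1}$. It is single-valued on a smooth space and norm continuous on a uniformly smooth space [2]. By (A1), $\mathcal X$ is reflexive and strictly convex, and $\mathcal X^*$ is uniformly smooth. The duality mapping $J^*_{s^*}:\mathcal X^*\to\mathcal X$ is therefore continuous, and $x=J_{s^*}^*(x^*)$ is equivalent to $x^*\in J_s(x)$.

We quote the inequalities of Xu and Roach [12] in the following form. There are $C_s,G>0$ such that, for all $z\in\mathcal X$, $x^*,u^*\in\mathcal X^*$ and $x=J^*_{s^*}(x^*)$,

$$\Delta(z,x^*):=\tfrac1s\|z\|^s-\tfrac1s\|x\|^s-\langle x^*,z-x\rangle\ \ge\ \tfrac{C_s}{s}\|z-x\|^s, \tag{4}$$

$$0\le\tfrac1{s^*}\|x^*-u^*\|^{s^*}-\tfrac1{s^*}\|x^*\|^{s^*}+\langle u^*,x\rangle\le\tfrac G{s^*}\|u^*\|^{s^*}. \tag{5}$$

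Since $\langle x^*,x\rangle=\|x\|^s=\|x^*\|^{s^*}$, the Bregman distance to the $n$-th iterate can be written as

$$\Delta_n(z):=\Delta(z,x_n^*)=\tfrac1s\|z\|^s+\tfrac1{s^*}\|x_n^*\|^{s^*}-\langle x_n^*,z\rangle .$$

Note that $\Delta_n(x_n)=0$. As in [6], we fix a starting element $x_0^*\in\mathcal X^*$ and a parameter $\tau$ with

$$\Delta_0(x_*)<\frac{C_s}{s}\varrho^s,\qquad \tau>\frac{1+L}{1-L}. \tag{6}$$

Then $\gamma:=1-L-(1+L)/\tau$ is positive, and $\mathcal B$ contains the closed ball

$$\mathcal B_0:=\{x: C_s\|x-x_*\|^s\le s\,\Delta_0(x_*)\}.$$

By (4), $x_n\in\mathcal B_0$ whenever $\Delta_n(x_*)\le\Delta_0(x_*)$.

## 3 The algorithm

For an iterate $x_n\in\mathcal B$ and $\mu\ge0$ we write

$$r_n=\|F(x_n)-y^\delta\|,\qquad g_n(\mu)=\tfrac1{s^*}\|x_n^*-\mu\psi_n^*\|^{s^*}-\tfrac1{s^*}\|x_n^*\|^{s^*}+\mu\langle\psi_n^*,x_n\rangle .$$

The function $g_n$ is convex, and (5) gives

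$$0\le g_n(\mu)\le\tfrac G{s^*}\|\psi_n^*\|^{s^*}\mu^{s^*}. \tag{7}$$

**Lemma 3.1.** *Let $x_n,z\in\mathcal B$. For any step size $\mu_n\ge0$ in (2),*

$$\Delta_n(z)-\Delta_{n+1}(z)=\mu_n\langle\psi_n^*,x_n-z\rangle-g_n(\mu_n), \tag{8}$$

$$\big|\langle\psi_n^*,x_n-z\rangle-r_n^p\big|\le r_n^{p-1}\Big(Lr_n+(1+L)\|F(z)-y^\delta\|\Big). \tag{9}$$

**Proof.** Both sides of (8) equal $\frac1{s^*}\|x_n^*\|^{s^*}-\frac1{s^*}\|x_{n+1}^*\|^{s^*}-\mu_n\langle\psi_n^*,z\rangle$. The left side of (9) is $|\langle J_p(F(x_n)-y^\delta),v\rangle|\le r_n^{p-1}\|v\|$, where

$$v=\big[F(z)-F(x_n)-F'(x_n)(z-x_n)\big]+\big[y^\delta-F(z)\big].$$

By (3), the first bracket has norm at most $L\big(r_n+\|F(z)-y^\delta\|\big)$. ∎

For $z\in S$, estimate (9) yields

$$\langle\psi_n^*,x_n-z\rangle\ge c_n:=(1-L)r_n^p-(1+L)\delta r_n^{p-1}.$$

By (8), a step of size $\mu$ therefore lowers $\Delta_n(z)$ by at least

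$$h_n(\mu):=c_n\mu-g_n(\mu).$$

The line search of [6] maximizes this concave function, which differs by a constant from the function $-f$ used there. We keep the numbering of the algorithms from [6].

**Algorithm 3.1.**

- **(S0)** Take $x_0^*$ and $\tau$ as in (6), choose $0<\overline\mu<\infty$, and put $n=0$.
- **(S1)** If $r_n\le\tau\delta$, put $N=n$ and stop.
- **(S2)** Take any maximizer $\mu^*$ of $h_n$ on $[0,\infty)$ and put $\mu_n=\min\{\mu^*,\overline\mu\,r_n^{s-p}\}$.
- **(S3)** Perform the step (2), increase $n$ by one and return to (S1).

The restriction $\overline\mu<\infty$ is also made in the convergence theorem for this algorithm [6, Theorem 5.4(ii)].

## 4 On the explicit step size and descent

Replacing $g_n$ by its upper bound in (7) leads to the second algorithm.

**Algorithm 4.1.** Proceed as in Algorithm 3.1, but allow $0<\overline\mu\le\infty$ and in (S2) take $\mu_n=\tilde\mu_n$, where

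$$\tilde\mu_n:=\min\left\{\left(\frac{c_n}{G\|\psi_n^*\|^{s^*}}\right)^{s-1},\ \overline\mu\,r_n^{s-p}\right\}. \tag{10}$$

By a *run* we mean a sequence generated by (2) from $x_0^*$, with arbitrary step sizes $\mu_n\ge0$, and stopped by (S1). We put $N=\infty$ if it never stops. A stopped run is continued as a constant sequence, with $\mu_n=0$ for $n\ge N$. A run is *admissible* with constant $\lambda>0$ if

$$\Delta_n(z)-\Delta_{n+1}(z)\ge\lambda\,(\mu_nr_n^p+r_n^s)\qquad\text{for all }z\in S,\ n<N. \tag{11}$$

An admissible run stays in $\mathcal B_0$, and summation gives

$$\sum_{n<N}(\mu_nr_n^p+r_n^s)\le\Delta_0(x_*)/\lambda. \tag{12}$$

For $\delta>0$ it follows that $N\le\Delta_0(x_*)/(\lambda\tau^s\delta^s)<\infty$.

**Lemma 4.1.** *Algorithms 3.1 and 4.1 are well defined. Their runs are admissible with a constant independent of $\delta$ and $y^\delta$.*

**Proof.** Suppose that $x_n\in\mathcal B$ and $r_n>\tau\delta$. Then $\langle\psi_n^*,x_n-x_*\rangle\ge c_n\ge\gamma r_n^p>0$. Hence $\psi_n^*\ne0$ and $h_n(\mu)\to-\infty$ as $\mu\to\infty$, so both step sizes exist.

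By concavity, the step size of Algorithm 3.1 maximizes $h_n$ on $[0,\overline\mu r_n^{s-p}]$, and this interval contains $\tilde\mu_n$. Moreover, (7) and (10) give $g_n(\tilde\mu_n)\le c_n\tilde\mu_n/s^*$. Thus, for both algorithms and all $z\in S$,

$$\Delta_n(z)-\Delta_{n+1}(z)\ge h_n(\mu_n)\ge h_n(\tilde\mu_n)\ge\frac{c_n\tilde\mu_n}{s}\ge\frac\gamma s\,\tilde\mu_nr_n^p. \tag{13}$$

Inserting $c_n\ge\gamma r_n^p$ and $\|\psi_n^*\|\le Kr_n^{p-1}$ into (10), we find

$$\tilde\mu_n\ge\underline\mu\,r_n^{s-p},\qquad \underline\mu:=\min\{(\gamma/G)^{s-1}K^{-s},\ \overline\mu\}.$$

Consequently $r_n^s\le\tilde\mu_nr_n^p/\underline\mu$ and $\mu_n\le\kappa\tilde\mu_n$, where $\kappa=\overline\mu/\underline\mu$ for Algorithm 3.1 and $\kappa=1$ for Algorithm 4.1. So (13) implies (11) with $\lambda=\frac\gamma s(\kappa+1/\underline\mu)^{-1}$. Since $x_0\in\mathcal B_0$ and $\Delta_n(x_*)$ decreases, induction shows that all iterates lie in $\mathcal B_0$. ∎

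**Remark 4.1.** Estimate (13) also holds for the untruncated line search, and for $\delta=0$ one may replace $\gamma$ by $1-L$. This gives the descent and termination statements of [6, Theorem 5.4(i)], which makes no claim about convergence of the iterates. The weighted sum there has to be read with the weights $\tilde\mu_n$, as in its proof. With the weights $\mu_n$ the stated bound can fail: for $F=\mathrm{id}_{\mathbb R}$, $y=1$, $s=4$, $L=\delta=0$ and $x_0=-\frac14$ one has $\mu_0r_0^p=\frac{325}{256}>\frac{275}{256}=s\Delta_0(1)$.

## 5 Convergence results

So far we have used the lower bound in (9), with $z$ a solution. We now use the upper bound, with $z$ an iterate.

**Theorem 5.1.** *Assume (A1)–(A3), (6) and $\delta=0$. Every admissible run either stops at a point of $S$ or converges in norm to a point of $S$.*

**Proof.** If $N<\infty$, then $r_N=0$. Otherwise all $r_n$ are positive, and $r_n\to0$ by (12). Hence there are arbitrarily large $k$ such that $r_k\le r_n$ for all $n\le k$. For such a $k$, Lemma 3.1 with $z=x_k$ and $g_n\ge0$ give

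$$\Delta_n(x_k)-\Delta_{n+1}(x_k)\le2(1+L)\,\mu_nr_n^p,\qquad n<k.$$

We sum over $m\le n<k$ and use $\Delta_k(x_k)=0$:

$$\frac{C_s}s\|x_k-x_m\|^s\le\Delta_m(x_k)\le2(1+L)\sum_{n\ge m}\mu_nr_n^p,\qquad m\le k. \tag{14}$$

By (12), this says that $\|x_k-x_m\|\le\varepsilon_m$, where $\varepsilon_m\to0$ does not depend on $k$. Given $l$ and $m$, we choose $k$ beyond both and obtain $\|x_l-x_m\|\le\varepsilon_l+\varepsilon_m$. So $(x_n)$ converges in $\mathcal B_0$. The limit lies in $S$, because $F$ is continuous and $r_n\to0$. ∎

Let $\tilde x$ be the limit of such a run, stopped or not. Since $\|x_n^*\|=\|x_n\|^{s-1}$ is bounded, the definition in (4) shows that

$$\Delta_n(\tilde x)\to0. \tag{15}$$

To identify $\tilde x$ we use the null space condition of [5, 6]:

$$\mathcal N(F'(x_*))\subseteq\mathcal N(F'(x))\qquad\text{for all }x\in\mathcal B. \tag{16}$$

Part (ii) of the next theorem does not involve the iteration. It shows that the limit in part (i) is the element called $x^\dagger$ in [6].

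**Theorem 5.2.** *Assume (A1)–(A3) and (6).*

*(i) If (16) holds, then $\Delta_0$ has a unique minimizer $x^\dagger$ on $S$, and every admissible run with $\delta=0$ converges to it.*

*(ii) Let a closed ball $\mathcal B_\rho(x_0)\subseteq\mathcal B$ meet $S$. Then $\Delta_0$ has a unique minimizer $u$ on $S\cap\mathcal B_\rho(x_0)$. If $u$ is interior to $\mathcal B_\rho(x_0)$, it minimizes $\Delta_0$ on $S$. If in addition $\mathcal X$ is smooth, then $J_s(u)-x_0^*\in\overline{\mathcal R(F'(u)^\star)}$.*

**Proof.** For $w\in S$ and $z\in\mathcal B$, condition (3) places $\|F'(w)(z-w)\|$ between $(1-L)\|F(z)-y\|$ and $(1+L)\|F(z)-y\|$. Therefore

$$S=\mathcal B\cap\big(w+\mathcal N(F'(w))\big)\qquad\text{for every }w\in S. \tag{17}$$

(i) Admissible runs exist by Lemma 4.1. Take one with $\delta=0$ and limit $\tilde x$, and let $z\in S$. By (17), $z-\tilde x\in\mathcal N(F'(x_*))$, so $\langle\psi_n^*,z-\tilde x\rangle=0$ by (16). Then (8) shows that $\Delta_n(z)-\Delta_n(\tilde x)$ does not depend on $n$. With (4) and (15) we get

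$$\Delta_0(z)-\Delta_0(\tilde x)=\lim_{n\to\infty}\big(\Delta_n(z)-\Delta_n(\tilde x)\big)\ge\frac{C_s}s\|z-\tilde x\|^s.$$

Hence $\tilde x$ is the unique minimizer.

(ii) By (17), the set $S\cap\mathcal B_\rho(x_0)$ is closed, bounded and convex. As $\mathcal X$ is reflexive, the continuous and strictly convex function $\Delta_0$ has a unique minimizer $u$ on it. If $u$ is interior to the ball, it is a local, hence global, minimizer on the affine space $u+\mathcal N(F'(u))\supseteq S$. For smooth $\mathcal X$, the Gâteaux derivative $J_s(u)-x_0^*$ of $\Delta_0$ at $u$ then annihilates $\mathcal N(F'(u))$. By reflexivity this annihilator is $\overline{\mathcal R(F'(u)^\star)}$. ∎

For noisy data we use that (11) is preserved under limits.

**Theorem 5.3.** *Assume (A1)–(A3), (6) and (16). Let $F'$ be continuous on $\mathcal B$ and let $\mathcal Y$ be uniformly smooth. Let $0<\delta_k\to0$, and for each $k$ let $(x_n^k)$ be an admissible run for the data $y^{\delta_k}$, with stopping index $N_k$ and with $\lambda$ independent of $k$. Then $x^k_{N_k}\to x^\dagger$.*

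**Proof.** A superscript $k$ marks the quantities of the $k$-th run. It suffices to prove convergence along a subsequence of any given subsequence. By (12) and a diagonal selection, we may therefore assume that $t_n=\lim_k\mu_n^k(r_n^k)^p$ exists for every $n$. Consider the run for exact data with step sizes $\mu_n=t_n/r_n^p$, and let $N$ be its stopping index.

We show by induction that this run is well defined and admissible, and that $x_n^{*,k}\to x_n^*$ for every finite $n\le N$. All runs start at $x_0^*$. Suppose that $x_n^{*,k}\to x_n^*$. By continuity,

$$x_n^k\to x_n\in\mathcal B_0,\qquad r_n^k\to r_n,\qquad\psi_n^{*,k}\to\psi_n^*.$$

If $n<N$, then $r_n>0$, so $\mu_n^k\to\mu_n$ and $x_{n+1}^{*,k}\to x_{n+1}^*$. For large $k$ we also have $r_n^k>\tau\delta_k$, which means $n<N_k$ because stopped runs are constant. Thus (11) at the index $n$ passes to the limit, and the induction is complete.

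For every finite $n\le N$, (4) and the monotonicity in (11) now give

$$\limsup_{k\to\infty}\frac{C_s}s\|x^k_{N_k}-x^\dagger\|^s\le\lim_{k\to\infty}\Delta_n^k(x^\dagger)=\Delta_n(x^\dagger).$$

By Theorem 5.2(i) and (15), the infimum of the right side over these $n$ is zero. ∎

Lemma 4.1 turns these statements into the main result of [6].

**Theorem 5.4.** *Assume (A1)–(A3) and (6). Let the iterates be generated by Algorithm 3.1 with $\overline\mu<\infty$, or by Algorithm 4.1 with $\overline\mu\le\infty$.*

*(i) For $\delta=0$ they reach a solution of (1) in finitely many steps or converge in norm to one. Under (16) this solution is $x^\dagger$.*

*(ii) For $\delta>0$ the algorithm stops after $N(\delta,y^\delta)=O(\delta^{-s})$ steps. If (16) holds, $F'$ is continuous on $\mathcal B$ and $\mathcal Y$ is uniformly smooth, then the final iterate converges in norm to $x^\dagger$ as $\delta\to0$.*

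**Proof.** The runs are admissible with a common constant by Lemma 4.1. Apply (12) and Theorems 5.1–5.3. ∎

## 6 Conclusions

The convergence theory of [6] follows from the identity (8) and the two-sided estimate (9). Inserting a solution gives descent. Inserting a later iterate gives the Cauchy property. Under (16), inserting two solutions and subtracting identifies the limit. The step size rule enters only through (11), so Theorems 5.1–5.3 apply to any rule with this property, even one that depends discontinuously on the data.
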